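# Short-Seed Asymmetric Minwise Hashing for Binary Inner Products, and Why Padding Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** For subsets of $[D]$ with at most $M$ elements, asymmetric minwise hashing has collision probability $R(a)=a/(2M-a)$, where $a$ is the overlap. Call a scheme *exact* if its collision probability depends on $a$ alone. We study how much randomness exactness requires.

We show, non-explicitly, that $O(\log(1/\varepsilon)\log D)$ random bits give an exact scheme with collision probability between $(1-\varepsilon)R$ and $R$. This is optimal for $D\ge M^2$ and $2^{-M}\le\varepsilon\le1/4$, counting the bits of the seed and of the hash value together. The same number of bits in expectation gives exactly $(1-\varepsilon)R$.

Padding cannot achieve this. Suppose an exact scheme treats queries and documents of size $M$ alike, and its collision probability is within a constant factor of $R$. For large $M$ and $D\ge(2M)^{10}$, its seed has entropy $\Omega(\sqrt M\log D)$. This bound is tight if each side may also use private coins.

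## 1. What Is the Question?

Shrivastava and Li [1] remove the length bias of MinHash by padding queries and documents with disjoint dummy elements. They also discuss coordinate sampling. Sampling needs only $\log D$ random bits, but its collision probability $a/D$ is negligible on sparse data. Padded MinHash reaches $a/(2M-a)$, but draws a permutation of the whole vocabulary.

**The question:** Can one exact scheme have the short seed of sampling and the collision probability of MinHash?

**The answer:** It can, up to a factor $1-\varepsilon$, and some loss is necessary. For $D=(2M)^{10}$, the collision probability $R$ requires $\Omega(\sqrt M\log M)$ random bits in expectation. The collision probability $0.99R$ requires only $O(\log M)$.

**A second consequence:** Asymmetry saves exponentially in seed length even when all sets have the same size, so that there is nothing to pad.

**Outline.** Section 2 gives the model and earlier work. Section 3 proves the limits of padding. Section 4 gives an explicit scheme that loses a factor 20, and Section 5 reduces the loss to $1-\varepsilon$. Section 6 proves the matching lower bound.

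## 2. Motivation

### 2.1 Exact schemes

Throughout, $2\le M\le D$, and $\log$ is binary. Documents $x$ and queries $q$ are subsets of $[D]$ of size at most $M$, and $a=|x\cap q|$. We will use the expansion
$$R(a)=\frac a{2M-a}=\sum_{j\ge1}2^{-j}(a/M)^j. \tag{1}$$

A **scheme** draws a seed $\omega$ from a countable set, with probabilities $w(\omega)>0$. It assigns labels $h_\omega(x)$ and $g_\omega(q)$, which collide if they are equal. Either side may instead reject, and a rejection collides with nothing. As in [1], two reserved hash values implement rejection.

The scheme is **exact with curve $f$** if every pair collides with probability $f(a)$. With $f$ increasing, this is the requirement placed on an asymmetric LSH in [1].

We write $N$ for the number of seeds, $H\le\log N$ for the Shannon entropy of the seed, and $B$ for the largest number of labels used under one seed. The least expected number of fair bits needed to draw the seed lies between $H$ and $H+2$.

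In a scheme with **private coins**, each side may further randomize its label, independently and at no cost. Schemes have no private coins unless we say so.

A scheme is **symmetric** if, under each seed, every set of size exactly $M$ has the same label distribution as a query and as a document. Padding to size $M$ followed by any common hash function is symmetric. So is *every* scheme with curve $R$, because $R(M)=1$.

### 2.2 A complaint with MinHash: costly randomness

**Example.** Take $D=6$ and $M=2$, and run MinHash with a random cyclic shift. The query $\{1,2\}$ collides with $\{1,3\}$ with probability $4/6$, and with $\{2,3\}$ with probability $1/6$. The two documents have the same length and the same overlap with the query.

**Exact families are large.** Min-wise independent families of permutations have size exponential in $D$ [7]. Restricting to sets of a fixed size $k$ still requires size $D^{\Omega(k)}$ [8]. These bounds concern permutations, whereas ours apply to arbitrary hash functions.

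For upper bounds we use a theorem of Kuperberg, Lovett and Peled [9, Theorem 1.6]. For $1\le t\le n$, there is a set of at most $(cn)^{ct}$ permutations of $[n]$ that maps every $t$ distinct points uniformly to $t$ distinct points, where $c$ is absolute. Taking $t=2M$ implements padded MinHash with $O(M\log D)$ bits.

**Small families are approximate.** Indyk [10] obtains relative error $\varepsilon$ from $O(\log(1/\varepsilon))$-wise independence, and this degree is necessary [11]. See [12, 13] for recent progress. The error in these constructions may depend on the pair of sets. They preserve the search exponent approximately, but do not guarantee that equal overlaps are treated equally.

**What asymmetry is known to give.** For normalized queries, inner product search has a symmetric hash [2]. Asymmetry can shorten binary codes exponentially on specially constructed point sets [3], and it permits non-monotone collision curves [4]. Chosen Path [5] and supermajorities [6] improve the search exponent of [1]. Our subject is the seed, and we claim no better exponent.

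## 3. Padding Is Not Sufficient for Short Seeds

A symmetric exact scheme with a short seed must have a nearly flat curve.

**Theorem 1.** *Let $D\ge(2M)^{10}$. Every symmetric exact scheme, even with private coins and unlimited labels, satisfies*
$$f(a+1)-f(a)\le C\min\left\{\frac{(1+\log_DN)^2}{(M-a)^2},\ \frac{1+H/\log D}{(M-a)^{3/2}}\right\}$$
*for $0\le a<M$, where $C$ is an absolute constant.*

For large $M$, any curve within a constant factor of $R$ therefore requires $H=\Omega(\sqrt M\log D)$. So does any curve that rises by a constant between two overlaps below $0.99M$.

The proof is a form of the polynomial method [14]. We first show that a seed of non-negligible probability has almost no high-degree behavior.

**Lemma 1.** *Let $K:[D]^{2M}\to[0,1]$ depend only on which of its arguments are equal. Let $\eta:[D]\to[-M^2,M^2]$ have mean zero, and let $S$ be a set of $2j$ positions. For uniform $z$,*
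$$\Big|\mathbb E\Big[K(z)\prod_{t\in S}\eta(z_t)\Big]\Big|\le(64M^6/D)^j.$$

*Proof.* Draw a fresh copy $z'_t$ for each $t\in S$. For $A\subseteq S$, let $z^A$ use the copies in the positions of $A$. Since $\eta$ has mean zero, replacing $K(z)$ by $\sum_{A\subseteq S}(-1)^{|A|}K(z^A)$ preserves the expectation.

This sum vanishes if, for some $t\in S$, each of $z_t,z'_t$ differs from all the other variables. Otherwise at least $2j$ variables are involved in coincidences, so at least $j$ variables repeat an earlier one. There are at most $4M$ variables, so this has probability at most $\binom{4M}j(4M/D)^j\le(16M^2/D)^j$. The integrand is at most $4^jM^{4j}$ in absolute value. ∎

*Proof of Theorem 1.* We use only sets of size exactly $M$. Fixing $a$ common elements replaces $(D,M)$ by $(D-a,M-a)$. This preserves the hypothesis, and $D-a\ge\sqrt D$. The case $M-a=1$ is trivial, so it suffices to treat $a=0$.

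**Step 1: the slope is a variance.** For $z\in[D]^M$ with distinct entries, let $F_b(z)$ be the probability that this set receives label $b$ under the seed $\omega$. Put $F_b(z)=0$ if $z$ has a repeated entry. By exactness and symmetry,
$$K(z,z')=\mathbb E_\omega\sum_bF_b(z)F_b(z')$$
depends only on which entries are equal.

Let $\psi_b(i)=\mathbb E[F_b\mid z_1=i]-\mathbb EF_b$, and take $L_2$ norms under the uniform measure. Accidental coincidences have probability at most $2M^2/D$, so
$$\mathbb E_\omega\sum_b\|\psi_b\|^2=\mathbb E[K\mid z_1=z'_1]-\mathbb EK\ge f(1)-f(0)-4M^2/D. \tag{2}$$

Fix a seed of probability $w$. Call $b$ *heavy* if $\mathbb EF_b>D^{-2}$. There are at most $D^2$ heavy labels. Nonnegativity of $F_b$ gives $\|\psi_b\|^2\le D(\mathbb EF_b)^2$, so the other labels contribute at most $1/D$ to $\sum_b\|\psi_b\|^2$.

By averaging, we can choose signs so that $\psi=\sum_{\rm heavy}\pm\psi_b$ has $\|\psi\|^2\ge\sum_{\rm heavy}\|\psi_b\|^2$. Let $\Phi=\sum_{\rm heavy}\pm F_b$, with the same signs. Then $|\Phi|\le1$, and Bessel's inequality gives $M\|\psi\|^2\le1$.

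**Step 2: the variance is small.** We claim that
$$\|\psi\|\le2k/M,\qquad\text{where } k=\lceil10+5\log_D(1/w)\rceil. \tag{3}$$
We may assume $\|\psi\|\ge2/M$. Then $\xi=\psi/\|\psi\|$ has mean zero, norm one and $|\xi|\le M$. Define
$$\eta_\theta=(\cos\theta+\xi\sin\theta)^2-1.$$
This function has mean zero and values in $[-1,M^2]$. Hence $\prod_t(1+\eta_\theta(z_t))$ is a probability density. The expectation of $\Phi$ under this density lies in $[-1,1]$ and equals $\sum_j\Theta_j(\theta)$, where
$$\Theta_j(\theta)=\binom Mj\,\mathbb E\Big[\Phi(z)\prod_{t\le j}\eta_\theta(z_t)\Big].$$

For every $\eta$ as in Lemma 1, that lemma gives
$$\mathbb E_\omega\sum_b\Big(\mathbb E\Big[F_b(z)\prod_{t\le j}\eta(z_t)\Big]\Big)^2\le(64M^6/D)^j.$$
Apply this to $\eta_\theta$ and keep only the term of our fixed seed. Cauchy–Schwarz over the heavy labels yields
$$|\Theta_j(\theta)|\le Dw^{-1/2}\big(8M^4/\sqrt D\big)^j\le2^{-j}D^{1-j/10}w^{-1/2}.$$
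Thus $\sum_{j>k}|\Theta_j|\le1$. It follows that $\sum_{j\le k}\Theta_j$ is a trigonometric polynomial of degree at most $2k$, bounded by $2$. By Bernstein's inequality, its derivative is at most $4k$.

Since $\eta_0=0$, only $j=1$ contributes to the derivative at zero. That derivative is $2M\,\mathbb E[\psi\xi]=2M\|\psi\|$, which proves (3).

**Step 3: average over seeds.** By (2) and (3),
$$f(1)-f(0)\le\mathbb E_\omega\min\{1/M,\ 4k^2/M^2\}+5M^2/D.$$
We have $\Pr[w(\omega)\le D^{-s}/N]\le D^{-s}$ for $s\ge0$, so $\mathbb Ek^2=O((1+\log_DN)^2)$. This gives the first bound. For the second, the minimum is at most the geometric mean $2k/M^{3/2}$, and $\mathbb Ek\le11+5H/\log D$. ∎

At $a=0$, the bound in terms of $N$ is attained throughout its range.

**Theorem 2.** *For every integer $1\le k\le\sqrt M$, there is a symmetric exact scheme with private coins that has $\log N=O(k\log D)$, $f(0)=0$ and $f(a)\ge ak^2/(200M^2)$.*

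*Proof.* Pad queries and documents to size $M$ with disjoint blocks of dummies. Choose a power of two $p\in(1/(16k^2),1/(8k^2)]$. Using $O(k\log D)$ bits, draw a set $T$ whose membership indicators are $2k$-wise independent with mean $p$.

A set that meets $T$ in $z\ge1$ elements outputs each of them with probability
$$\chi(z)=\frac1z\sin^2\!\big(k\arcsin\sqrt{z/M}\big),$$
and otherwise rejects. By the Chebyshev identity, $\chi$ is a polynomial of degree $k-1$. The collision probability is
$$\sum_{i\in x\cap q}\mathbb E\big[1_{i\in T}\,\chi(|x\cap T|)\,\chi(|q\cap T|)\big].$$
This has degree at most $2k-1$ in the indicators. We may therefore compute it under full independence, where it depends only on $a$.

For $1\le z\le m=\lfloor M/k^2\rfloor$, we have $\chi(z)\ge4k^2/(\pi^2M)$. Given $i\in T$, each set has $z>m$ with probability at most $Mp/m\le1/4$. Each summand is thus at least $(p/2)(4k^2/(\pi^2M))^2\ge k^2/(200M^2)$. ∎

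Without private coins, and over a very large vocabulary, a short description gives nothing essentially better than coordinate sampling.

**Theorem 3.** *For each $M$ there are $C_M,D_M$ such that the following holds for $D\ge D_M$. A symmetric exact scheme without private coins, with $f(0)=0$ and $NB\le D^{\lfloor M/2\rfloor}$, has $f(a)\le C_M/D$ for all $a$.*

*Proof.* Put $d=\lfloor M/2\rfloor$. The collision matrix on $M$-sets acts as a scalar on each eigenspace $J_0,\dots,J_M$ of the Johnson scheme. Here $\dim J_j=\binom Dj-\binom D{j-1}$, and $J_0+\dots+J_d$ is the space of functions of degree at most $d$.

The matrix has rank at most $NB$, so for large $D$ it vanishes on every $J_j$ with $j>d$. It is a positive combination of the matrices $vv^{\mathsf T}$, where $v$ ranges over indicators of buckets. Hence every such indicator has degree at most $d$. So does the indicator of any union of buckets of one seed.

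Filmus [15, Theorem 1.1] proves that, for $M\ge2d$ and $D\ge2M$, a Boolean function of degree $d$ on $M$-sets depends on at most $m=m(d)$ coordinates. A union of buckets therefore has density at most $mM/D$ or at least $1-mM/D$.

Since $f(0)=0$, the sets in a bucket pairwise intersect, so a bucket has density at most $M^2/D$. For large $D$, adding buckets one at a time cannot cross the gap. All buckets together thus have density at most $mM/D$, which gives $f(M)\le mM/D$. Positive semidefiniteness gives $f(a)\le f(M)$. ∎

## 4. A Small Change with a Large Effect: Complemented Bits

Our first asymmetric scheme starts from a standard way of isolating one element of a set. Given sets $(T_\omega)_{\omega\in\Omega}$, write $\Omega_i=\{\omega:i\in T_\omega\}$. Call $\omega$ **crowded** for $x$ if $|T_\omega\cap x|\ge2$.

**Lemma 2.** *For $0<\delta\le1/4$, there are explicit sets $T_\omega\subseteq[D]$ with $|\Omega|=O((M\log D/\delta)^3)$, and a number $p\ge0.9\delta/M$, with the following properties. Every $\Omega_i$ has size $p|\Omega|$. For every $x\ni i$, at most a $\delta$ fraction of $\Omega_i$ is crowded for $x$.*

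*Proof.* Let $d=\lceil\log D\rceil$, and take a prime $P\in[20dM/\delta,40dM/\delta]$. Assign to the elements $i$ distinct polynomials $e_i$ of degree below $d$ over $\mathbb F_P$. Put $r=\lfloor0.95\delta P/M\rfloor$ and $p=r/P$. For $\omega=(s,u,v)\in\mathbb F_P^3$, let
$$T_\omega=\{i:\ u\,e_i(s)+v\in\{0,\dots,r-1\}\}.$$
Each $i$ lies in $T_\omega$ with probability $p$. For $j\ne i$, we have $\Pr[j\in T_\omega\mid i\in T_\omega]\le d/P+p\le\delta/M$. Take a union bound over $j\in x$. ∎

**Idea:** The crowded seeds of $x$ and $q$ overlap irregularly, and this is what destroys exactness. The two sides can compensate by colliding when they *disagree* about a seed. This uses the anti bit-sampling of [4].

**Theorem 4.** *For every integer $j\ge1$, there is an explicit exact scheme with curve $(a/M)^j/20$ and $H=O(j\log M+\log\log D)$. There is also one with curve $R/20$ and $H=O(\log M+\log\log D)$.*

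*Proof.* First let $j=1$. Apply Lemma 2 with $\delta=1/4$, and repeat the list four times, so that $4$ divides $n=|\Omega_i|$. Number each $\Omega_i$ by $[n]$. For $i\in x$, extend the crowded seeds in $\Omega_i$, by a fixed rule, to a set $S_i(x)$ of size exactly $n/4$.

A *$k$-fold test* works as follows. The seed supplies independent uniform indices $s_1,\dots,s_k\in[n]$. A document that has picked $i$ outputs $i$ and the bits $1[s_l\in S_i(x)]$. A query that has picked $i$ outputs $i$ and the complemented bits $1[s_l\notin S_i(q)]$. If both picked $i$, they collide with probability $\nu^k$, where $\nu=|S_i(x)\triangle S_i(q)|/n$.

Put $t=\lceil2\log_{3/2}M\rceil$ and $c=1/(15Mp)<0.3$. The seed chooses one of the following branches.

1. For each $0\le k<t$, with probability $c(2/3)^k$, draw $\omega\in\Omega$. The document picks the element $i\in x$ with $\omega\in\Omega_i\setminus S_i(x)$; there is at most one. The query does likewise. Run a $k$-fold test.
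2. With probability $(M/20)(2/3)^t\le1/(20M)$, draw $u,v\in[M]$ independently. The document picks its $u$-th element and the query its $v$-th. Run a $t$-fold test.
3. With the remaining probability, reject.

A side that picks nothing also rejects.

Fix $i\in x\cap q$. In a branch of the first kind, both sides pick $i$ with probability $p(\frac34-\frac\nu2)$. The total probability of colliding on $i$ is therefore
$$\frac1{20M}\Big(1-\frac{2\nu}3\Big)\sum_{k<t}\Big(\frac{2\nu}3\Big)^k+\frac1{20M}\Big(\frac{2\nu}3\Big)^t=\frac1{20M}.$$
The weights in the first kind decay geometrically, and the second has weight $O(1/t)$. Hence $H=O(\log|\Omega|)$.

For general $j$, apply this scheme to the Cartesian powers $x^j,q^j\subseteq[D]^j$, which have size at most $M^j$ and overlap $a^j$. Choosing $j$ with probability $2^{-j}$ gives $R/20$ by (1). ∎

## 5. The Fix: Cancelling the Error of Pseudorandom MinHash

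**Theorem 5.** *Let $0<\varepsilon\le1/4$.*

*(a) There is an exact scheme with a uniform seed, $\log N=O(\log(1/\varepsilon)\log D)$ and $B\le D$, whose curve is strictly increasing and satisfies $(1-\varepsilon)R\le f\le R$.*

*(b) There is an exact scheme with curve exactly $(1-\varepsilon)R$ and $H=O(\log(1/\varepsilon)\log D)$.*

**Idea:** Most of the time, run MinHash with a small family of permutations. The rest of the time, run an asymmetric scheme whose error is opposite on every pair of sets.

A **sampler** is a scheme with a uniform seed whose labels are elements of the input set. Its **kernel** $K_i$ is the matrix, indexed by $x\ni i$ and $q\ni i$, of probabilities that both sides output $i$. The collision probability is $\sum_{i\in x\cap q}K_i(x,q)$.

We measure errors in the factorization norm $\gamma_2$. For a matrix $\Gamma$, this is the minimum of $\max_x\|\alpha(x)\|\cdot\max_q\|\beta(q)\|$ over all representations $\Gamma(x,q)=\langle\alpha(x),\beta(q)\rangle$. The minimum is attained in dimension $\operatorname{rank}\Gamma$.

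### 5.1 A closer look at the error

Inclusion–exclusion, as in [10], makes the error small entry by entry. A second-moment version makes it small in $\gamma_2$.

**Lemma 3.** *For every integer $\mu\ge1$, there is a sampler with $D^{O(\mu)}$ seeds such that, for all $i$,*
$$\gamma_2\Big(K_i-\frac1{2M-a}\Big)\le\frac{5e^{-\mu/2}}M.$$

*Proof.* Pad both sides to size $M$ with disjoint blocks of dummies, in a universe of size $n=D+2M$. Put $k=10\mu$, and draw a $\min\{n,2k+1\}$-wise uniform permutation $\pi$ from the family of [9]. A set outputs its first element $i$ if $i$ is not a dummy and $\pi(i)\le1+\mu n/M$. Otherwise it rejects.

Fix $i\in[D]$. Let $A$ be the event $\pi(i)\le1+\mu n/M$, so that $\Pr[A]\le2\mu/M\le e^\mu/M$. For a padded set containing $i$, let $Z$ count its elements that precede $i$. Define
$$W^\circ=1_{Z=0},\qquad W=1_AW^\circ,\qquad\widetilde W=1_A\sum_{s<k}(-1)^s\binom Zs.$$
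Then $K_i(x,q)=\mathbb E[W(x)W(q)]$. The Bonferroni inequalities give $|W-\widetilde W|\le1_A\binom Zk$.

For $s\le2k$, any $s$ specified elements all precede $i$ with probability at most $(\frac{\pi(i)-1}{n-1})^s$, given $\pi(i)$. Hence $\mathbb E[\binom Zs\mid A]\le\mu^s/s!$. Counting pairs of $k$-sets by their union gives
$$\binom Zk^2=\sum_{j=0}^k\binom{k+j}k\binom kj\binom Z{k+j}.$$
Consequently
$$\mathbb E\Big[\binom Zk^2\,\Big|\,A\Big]\le\frac{\mu^k}{k!}\sum_j\binom kj\frac{\mu^j}{j!}\le\frac{(2\mu)^ke^\mu}{k!}\le e^{-5\mu}.$$
In $L_2$ norm, we obtain
$$\|W-\widetilde W\|\le\frac{e^{-2\mu}}{\sqrt M},\qquad\|W\|\le\frac{e^{\mu/2}}{\sqrt M},\qquad\|\widetilde W\|\le\frac{2e^{\mu/2}}{\sqrt M}.$$
Replacing $W$ by $\widetilde W$, one side at a time, thus changes the kernel by at most $3e^{-3\mu/2}/M$ in $\gamma_2$.

The same estimate holds for a fully random permutation. Moreover, $\mathbb E[\widetilde W(x)\widetilde W(q)]$ is the same under both distributions, since each of its terms involves at most $2k-1$ elements. The two kernels therefore differ by at most $6e^{-3\mu/2}/M\le3e^{-\mu/2}/M$.

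For a fully random permutation, $\|W\|^2\le\|W^\circ\|^2=1/M$ and $\mathbb E[W^\circ(x)W^\circ(q)]=1/(2M-a)$. All $M$ elements miss the cutoff with probability at most $e^{-\mu}$, so $\|W^\circ-W\|^2\le e^{-\mu}/M$. Replacing $W$ by $W^\circ$ costs at most another $2e^{-\mu/2}/M$. ∎

### 5.2 A generic recipe for corrections

We give documents and queries mutually orthogonal subspaces. Each side can modify its sampling probabilities within its own subspace without changing any collision probability.

The next lemma is a version of Kashin's decomposition [16]. Representing inner products by bounded functions through such decompositions is classical in the study of Grothendieck's theorem [17]. We also need the functions to be nonnegative and to vanish on prescribed seeds. In Lemmas 4 and 5, norms and inner products on $\mathbb R^n$ use the uniform probability measure.

**Lemma 4.** *There is an absolute integer $\kappa\ge1$ such that, whenever $4\mid n$, there are mutually orthogonal subspaces $\mathcal E,\mathcal U,\mathcal V\subseteq\mathbf 1^\perp\subset\mathbb R^n$ with $\dim\mathcal E\ge n/4$ and the following property. Every $y\in\mathbb R^n$ is within sup-distance $\kappa\|y\|_2$ of $\mathcal U$, and also of $\mathcal V$.*

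*Proof.* We use the $M^*$ bound [18, Theorem 9.4.2]. It says that a uniformly random subspace of codimension $m$ cuts a bounded set $T$ in a set of expected Euclidean diameter at most $C_0m^{-1/2}\,\mathbb E\sup_{y\in T}g\cdot y$. Here $g$ is standard Gaussian and $C_0$ is absolute.

Apply it inside $\mathbf 1^\perp$ to
$$T=\Big\{y\perp\mathbf 1:\ \sum y_j^2\le1,\ \sum|y_j|\le\tau\sqrt n\Big\}.$$
Splitting the coordinates of $g$ at magnitude $\tau^{-1/2}$ gives $\mathbb E\sup_Tg\cdot y\le3\sqrt{\tau n}$.

Take a random orthogonal decomposition $\mathbf 1^\perp=\mathcal E\oplus\mathcal U\oplus\mathcal V$ with $\dim\mathcal U=\dim\mathcal V=n/4$. Fix $\tau>0$ with $6C_0\sqrt\tau<1$. By Markov's inequality, each of $\mathcal E\oplus\mathcal U$ and $\mathcal E\oplus\mathcal V$ contains a Euclidean unit vector of $T$ with probability below $1/2$. So for some decomposition, $\|y\|_2\le\|y\|_1/\tau$ on both spaces.

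By duality, the sup-distance from $y$ to $\mathcal U$ is the maximum of $\langle y,y'\rangle$ over $y'\perp\mathcal U$ with $\|y'\|_1\le1$. Write $y'=t\mathbf 1+y''$ with $y''\in\mathcal E\oplus\mathcal V$. Then $|t|\le1$ and $\|y''\|_1\le2$, so $\|y'\|_2\le1+2/\tau$. The same argument applies to $\mathcal V$. Take $\kappa=\lceil1+2/\tau\rceil$. ∎

From now on, fix
$$\delta=\frac1{16\kappa^2},\qquad\lambda=\frac\delta{10},\qquad\gamma=\frac1{8\kappa^2}.$$

**Lemma 5.** *Let $\alpha\in\mathcal E$ have $\|\alpha\|_2\le1/(2\kappa)$, and let $S\subseteq[n]$ have $|S|\le\delta n$. Then some $u\in\mathbf 1+\alpha+\mathcal U$ satisfies $0\le u\le2$ and vanishes on $S$. The same holds for $\mathcal V$.*

*Proof.* We iterate in the manner of [19]. Choose $e_0\in\alpha+\mathcal U$ with $\|e_0\|_\infty\le1/2$, and put $u_0=\mathbf 1+e_0$. Given $u_t$, let $r_t=u_t1_S$. Choose $e_{t+1}\in r_t+\mathcal U$ with
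$$\|e_{t+1}\|_\infty\le\kappa\|r_t\|_2\le\|r_t\|_\infty/4.$$
Put $u_{t+1}=u_t-r_t+e_{t+1}$, which stays in the same coset.

Then $r_{t+1}=e_{t+1}1_S$, so $\|r_t\|_\infty\le\frac324^{-t}$. The sequence converges to a vector $u$ that vanishes on $S$. Outside $S$, we have $|u-1|\le\sum_t\|e_t\|_\infty\le1$. ∎

Call a matrix **$Q$-simple** if it is a sum of at most $Q$ matrices $c\,u(x)v(q)$, where $u,v$ take values in $\{0,1\}$ and $c\in[-1,1]$ is a multiple of $1/Q$.

**Lemma 6.** *Suppose that each $\Gamma_i$ is $Q$-simple and has $\gamma_2(\Gamma_i)\le\gamma$. Then there is a sampler with $(QD)^{O(1)}$ seeds whose kernels are exactly $\frac\lambda M(1+\Gamma_i)$.*

*Proof.* **Step 1: real probabilities.** We first use private coins to realize
$$K_i^*=\frac{2\lambda}M(1+\Gamma_i)-\frac\lambda{4M^2}=\frac{\lambda'}M(1+\Gamma'_i),$$
where $\lambda'=2\lambda-\lambda/(4M)\in[\lambda,2\lambda]$ and $\Gamma'_i=(2\lambda/\lambda')\Gamma_i$.

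Take the sets of Lemma 2 and repeat the list $4Q$ times. Then $n=|\Omega_i|$ is divisible by $4$, and $n/4\ge Q$. Identify $\mathbb R^{\Omega_i}$ with $\mathbb R^n$. Since $\Gamma'_i$ has rank at most $Q$ and norm at most $1/(4\kappa^2)$, we can write $\Gamma'_i(x,q)=\langle\alpha(x),\beta(q)\rangle$ with vectors in $\mathcal E$ of norm at most $1/(2\kappa)$.

Lemma 5 gives vectors
$$u\in\mathbf 1+\alpha(x)+\mathcal U,\qquad v\in\mathbf 1+\beta(q)+\mathcal V$$
that vanish on the crowded seeds of $x$ and of $q$, respectively. Here $u$ depends only on $(i,x)$, and $v$ only on $(i,q)$. By orthogonality, $\langle u,v\rangle=1+\Gamma'_i(x,q)$.

Put $s=4\lambda'/(Mp)\le1$. Under $\omega\in\Omega_i$, the document outputs $i$ with probability $F_i(x,\omega)=su(\omega)/2$, and the query with probability $G_i(q,\omega)=v(\omega)/2$. Outside $\Omega_i$, both probabilities are zero. For a given set and seed, at most one element has positive probability, so this is a valid rule. Its kernel is $ps\langle u,v\rangle/4=K_i^*$.

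**Step 2: rounding.** Fix $i$. Write $K_i^*=\xi(x)\cdot\zeta(q)$, an ordinary dot product of vectors in $[-1,1]^{Q+1}$ whose entries are multiples of $1/Q'$, where $Q'=4M^2Q/\lambda$. Define the integers
$$m=|\Omega|+Q+1,\qquad\Lambda=8mM^2/\lambda,\qquad L=2m\Lambda Q'.$$
The vectors
$$X(x)=\big(F_i(x,\cdot),\ \xi(x)\big),\qquad Y(q)=\big(G_i(q,\cdot)/|\Omega|,\ -\zeta(q)\big)$$
lie in $[-1,1]^m$, and $X(x)\cdot Y(q)=0$ for all $x,q\ni i$. Round $F_i,G_i$ down to multiples of $1/L$, obtaining $\tilde X,\tilde Y$. The rounded rule has kernel $K_i^*+\tilde X\cdot\tilde Y$.

Let $\Pi$ be the orthogonal projection onto the span of the $X(x)$. Round its entries to multiples of $1/L$ to obtain $\tilde\Pi$. Since $\Pi X=X$ and $\Pi Y=0$,
$$(I-\tilde\Pi)\tilde X=(I-\Pi)(\tilde X-X)+(\Pi-\tilde\Pi)\tilde X,$$
$$\tilde\Pi^{\mathsf T}\tilde Y=\Pi(\tilde Y-Y)+(\tilde\Pi-\Pi)^{\mathsf T}\tilde Y.$$
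Both have sup norm at most $2m/L\le1/\Lambda$. Hence
$$y(x)=\big(\Lambda(I-\tilde\Pi)\tilde X,\ \tilde X\big),\qquad z(q)=\big(\tilde Y,\ \Lambda\tilde\Pi^{\mathsf T}\tilde Y\big)$$
lie in $[-1,1]^{2m}$, and $y\cdot z=\Lambda\,\tilde X\cdot\tilde Y$.

**Step 3: cancelling the rounding error.** A second rule draws a uniform pair $(t,\sigma)\in[2m]\times\{\pm1\}$. Using the vectors built for $i$, the document outputs $i\in x$ with probability $\lambda(1+\sigma y_t)/(2M)$. The query outputs $i\in q$ with probability $(1-\sigma z_t)/(2M)$. Each probability is at most $1/M$, so the rule is valid. Its kernel is
$$\frac\lambda{4M^2}\Big(1-\frac{y\cdot z}{2m}\Big)=\frac\lambda{4M^2}-\tilde X\cdot\tilde Y.$$
An equal mixture of this rule and the rounded rule has kernel $\frac\lambda M(1+\Gamma_i)$.

All output probabilities are now multiples of $1/L'$, where $L'=2ML^2|\Omega|/\lambda=(QD)^{O(1)}$. Add to the seed two independent uniform elements of $[L']$, one for each side. They replace the private coins. ∎

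### 5.3 The final scheme

*Proof of Theorem 5.* (a) Put
$$\theta=\frac1{\lceil2/\varepsilon\rceil},\qquad\mu=\Big\lceil2\ln\frac6{\theta\lambda\gamma}\Big\rceil,\qquad\varphi=\sum_{j=0}^{\mu-1}\frac{a^j}{(2M)^{j+1}}.$$
The indicator vectors of Cartesian powers show that $\gamma_2(a^j)\le M^j$. So $\varphi$ is within $2^{-\mu}/M$ of $1/(2M-a)$ in $\gamma_2$. With $K_i$ from Lemma 3, define
$$\Gamma_i=\frac{(1-\theta)M}{\theta\lambda}(\varphi-K_i).$$
Then $\gamma_2(\Gamma_i)\le6e^{-\mu/2}/(\theta\lambda)\le\gamma$.

The matrix $a^j$ is a sum of $D^j$ products of $0/1$ vectors, and $K_i$ is an average of $D^{O(\mu)}$ such products. The prefactor is an integer of size $D^{O(\mu)}$. Thus all the $\Gamma_i$ are $Q$-simple for some $Q=D^{O(\mu)}$.

Run the sampler of Lemma 3 with probability $1-\theta$, and that of Lemma 6 with probability $\theta$. This uses a uniform seed from a set of size $D^{O(\mu)}$. Every kernel equals $(1-\theta)\varphi+\theta\lambda/M$, so the scheme is exact with curve
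$$f(a)=(1-\theta)\sum_{j=1}^{\mu}2^{-j}(a/M)^j+\theta\lambda\,\frac aM.$$
This is strictly increasing. Since $\lambda\le1/2$, each coefficient is at most the corresponding one in (1). Finally, $f\ge(1-\theta)(1-2^{-\mu})R\ge(1-\varepsilon)R$.

(b) Apply (a) with $\varepsilon/20$. Then $R-f=\sum_{j\ge1}c_j(a/M)^j$ with $0\le c_j\le2^{-j}$ and $\sum_jc_j=1-f(M)\le\varepsilon/20$.

Run this scheme with probability $1-\varepsilon$. For each $j$, run the scheme of Theorem 4 with curve $(a/M)^j/20$ with probability $20(1-\varepsilon)c_j$. Otherwise reject. The resulting curve is $(1-\varepsilon)R$. The weights are $O(2^{-j})$, so the added entropy is $O(\log D)$. ∎

## 6. Theoretical Comparisons

A rank argument shows that the dependence on $\varepsilon$ in Theorem 5(a) is necessary.

**Theorem 6.** *Let $0<\varepsilon\le1/4$. Every exact scheme with $|f(a)-R(a)|\le\varepsilon$ for all $a$, even with private coins, satisfies*
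$$\log(NB)\ge\min\{M,\ \tfrac19\log(1/\varepsilon)\}\cdot\log(D/M).$$

*Proof.* Write $f(a)=\sum_{j\le k}c_j\binom aj$ with $c_k\ne0$ and $k\le M$. Since $f$ is not constant, $k\ge1$. The collision matrix on all sets of size at most $M$ is
$$\sum_{|S|\le k}c_{|S|}\,1[S\subseteq x]\,1[S\subseteq q].$$
The functions $1[S\subseteq\cdot]$ are linearly independent, so the rank is at least $\binom Dk\ge(D/M)^k$. The rank is also at most $NB$.

Suppose $k<M$. Put $n=k+1$ and $s=\lfloor M/n\rfloor\ge M/(2n)$. The $n$-th difference of $f$ at $0$ with step $s$ is zero. That of $R$ is
$$\frac{2M\,n!\,s^n}{\prod_{j=0}^n(2M-js)}\ge\frac{n!}{(4n)^n}\ge(4e)^{-n}.$$
The two differ by at most $2^n\varepsilon$. Hence $\varepsilon\ge(8e)^{-n}$, and $k\ge n/2\ge\frac19\log(1/\varepsilon)$. ∎

Combine Theorems 5(a) and 6 with the $O(M\log D)$-bit implementation from Section 2.2. For $D\ge M^2$ and $0<\varepsilon\le1/4$, the least value of $\log(NB)$ over exact schemes with $(1-\varepsilon)R\le f\le R$ is
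$$\Theta\big(\min\{M,\log(1/\varepsilon)\}\cdot\log D\big).$$

The same proof explains why Theorem 5(b) is stated for entropy. The curve $(1-\varepsilon)R$ has degree $M$ on $\{0,\dots,M\}$, so it forces $NB\ge\binom DM$.

| Exact scheme | Curve | Random bits |
|---|---|---|
| Coordinate sampling [1] | $a/D$ | $\log D$ |
| Padded MinHash [1], using [9] | $R$ | $O(M\log D)$ |
| Any symmetric scheme, $D\ge(2M)^{10}$, $M$ large | $\Theta(R)$ | $\Omega(\sqrt M\log D)$, even in expectation |
| Theorem 2 (symmetric, private coins) | $\Omega(R)$, $f(0)=0$ | $O(\sqrt M\log D)$ |
| Theorem 4 (explicit) | $R/20$ | $O(\log M+\log\log D)$ in expectation |
| Theorem 5(a) | between $(1-\varepsilon)R$ and $R$ | $O(\log(1/\varepsilon)\log D)$ |
| Theorem 5(b) | $(1-\varepsilon)R$ | $O(\log(1/\varepsilon)\log D)$ in expectation |

## 7. Conclusions

- Over a large enough polynomial vocabulary, exact hashing by padding needs $\Omega(\sqrt M\log D)$ random bits to come within a constant factor of $R$.
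- Treating even equal-size queries and documents differently reduces this to $O(\log D)$ bits, at an arbitrarily small constant loss in collision probability.
- For $D\ge M^2$, the tradeoff between that loss and the combined length of seed and label is determined up to a constant factor.
- The scheme of Theorem 5 is an existence result. An explicit version with fast evaluation remains open, as does Theorem 3 for $D$ polynomial in $M$.

## References

**Asymmetric hashing and set search.**

1. A. Shrivastava and P. Li. Asymmetric minwise hashing for indexing binary inner products and set containment. WWW 2015 (paper and talk).
2. B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. ICML 2015.
3. B. Neyshabur, P. Yadollahpour, Y. Makarychev, R. Salakhutdinov and N. Srebro. The power of asymmetry in binary hashing. NIPS 2013.
4. M. Aumüller, T. Christiani, R. Pagh and F. Silvestri. Distance-sensitive hashing. PODS 2018.
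5. T. Christiani and R. Pagh. Set similarity search beyond MinHash. STOC 2017.
6. T. D. Ahle and J. B. T. Knudsen. Subsets and supermajorities: optimal hashing-based set similarity search. FOCS 2020.

**Randomness in minwise hashing.**

7. A. Broder, M. Charikar, A. Frieze and M. Mitzenmacher. Min-wise independent permutations. STOC 1998.
8. T. Itoh, Y. Takei and J. Tarui. On the sample size of k-restricted min-wise independent permutations and other k-wise distributions. STOC 2003.
9. G. Kuperberg, S. Lovett and R. Peled. Probabilistic existence of regular combinatorial structures. arXiv:1302.4295.
10. P. Indyk. A small approximately min-wise independent family of hash functions. J. Algorithms, 2001.
11. M. Pătraşcu and M. Thorup. On the k-independence required by linear probing and minwise independence. ACM Trans. Algorithms, 2016.
12. X. Chen, S. Huang and X. Li. Explicit min-wise hash families with optimal size. arXiv:2510.10431.
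13. X. Chen, S. Huang, X. Li and H. Wang. Bounded independence for k-min-wise hashing: tight bounds and limitations of structured hashing. arXiv:2607.27157.

**Polynomial and geometric tools.**

14. N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.
15. Y. Filmus. Junta threshold for low degree Boolean functions on the slice. arXiv:2203.04760.
16. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.
17. G. Pisier. Grothendieck's theorem, past and present. Bull. AMS, 2012.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Information Theory, 2010.
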